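\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\usepackage[shortlabels]{enumitem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\cA}{\mathcal A}
\newcommand{\cM}{\mathcal M}
\DeclareMathOperator{\Id}{Id}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}

\title{\bfseries Chains of Monotone Pairs and Exact Factorization\\ of Arbitrary Homeomorphisms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Monotonicity of pairs is not transitive, so a complicated kernel may have a simpler kernel of its own. We ask whether every homeomorphism of $\R^n$ is linked to a linear map by a finite chain of monotone pairs of homeomorphisms. We prove that this holds if and only if $n\notin\{2,4\}$, and that $O(n^5)$ links then suffice. No regularity beyond continuity is assumed. Consequently, in these dimensions, every orientation-preserving homeomorphism is exactly a composition of a bounded number of resolvents and inverses of resolvents. The obstruction is winding in dimension two and an exotic smooth structure in dimension four.
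\end{abstract}

\paragraph{Mathematics Subject Classification (MSC 2020):} 47H05, 49J53, 57S05.

\section{Introduction}

Consider the equation
\begin{equation}\label{main}
f(x)=y,
\end{equation}
where $f:\R^n\to\R^n$ is continuous but not necessarily monotone. Following \cite{ACL}, a pair $(f,v)$ is \emph{monotone} if
\[
\langle f(x)-f(x'),\,v(x)-v(x')\rangle\ge0\qquad\text{for all }x,x'.
\]
When the \emph{kernel} $v$ is a homeomorphism, the substitution $z=v(x)$ makes \eqref{main} a monotone equation. This underlies the forward and warped proximal methods of \cite{ACL,LDT}; see also \cite{BC}. Le, Mazgouri and Th\'era \cite{LMT} study how to construct $v$. They obtain invertible linear kernels for singular matrices, and local linear kernels at regular points of $C^1$ maps.

Globally, an invertible linear kernel may fail to exist even if \eqref{main} is well posed, that is, if $f$ is a homeomorphism. The choice $v=f$ is then allowed, but gains nothing. Between these extremes, one can look for a kernel of $f$, then for a kernel of that kernel, and so on.

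\medskip\hrule\smallskip
\noindent\textbf{Question.} Let $f$ be a homeomorphism of $\R^n$. Are there homeomorphisms $v_0,v_1,\dots,v_m=f$ such that $v_0$ is linear and every pair $(v_i,v_{i-1})$ is monotone?
\smallskip\hrule\medskip

We call such a sequence a \emph{kernel chain} of length $m$. It amounts to a factorization $f=g_m\circ\dots\circ g_1\circ v_0$ with monotone homeomorphisms $g_i=v_i\circ v_{i-1}^{-1}$. Monotone maps are differentiable almost everywhere, whereas $f$ may be nowhere differentiable, so a negative answer might be expected.

Our main result is that the answer is positive for $n\notin\{2,4\}$, with $m\le Cn^5$ for an absolute constant $C$ (Theorem~\ref{t:main}). Our second result is that it is negative in both remaining dimensions (Examples~\ref{e:two} and~\ref{e:four}).

The closest earlier results concern differentiable maps. Ballantine \cite{Ba} wrote every matrix with positive determinant as a product of five positive definite matrices. Abdelgalil and Georgiou \cite{AG} proved a nonlinear analogue, factoring diffeomorphisms into optimal transport maps, with a uniform bound on the number of factors near the identity. Diffeomorphisms are factored into maps of small distortion in \cite{FM}, into near-identity maps in \cite{BEL}, into strongly monotone maps in \cite{FPHL}, and into single-coordinate maps in \cite{Te}. These works assume differentiability, and their numbers of factors depend on the map. Compositions of single-coordinate \emph{homeomorphisms} go back to a problem of Ulam, studied in the plane by Eggleston \cite{Eg}. Corollary~\ref{c:main} gives an exact factorization of this kind for all $n\notin\{2,4\}$.

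Even a uniform bound for diffeomorphisms does not settle the question, because the factors of smooth approximations of $f$ can degenerate to non-injective or set-valued operators. The main step is to show that suitable smooth chains can absorb, approximately, \emph{any} sufficiently small continuous perturbation of their last term. They do so without becoming longer, and they retain this ability afterwards.

Several classical ideas enter the proof: the commutator trick for displaceable supports \cite{BIP}, homotopies of bounded width \cite{CS}, the corrugations of convex integration \cite{Gr}, Kolmogorov's shifted families of small cubes \cite{Ko}, and an alternating construction in the spirit of Pettis' theorem \cite{Pe}.

Section~2 collects the tools. Section~3 treats smooth maps, as a preparatory step. Section~4 proves the main theorem, Section~5 gives the two counterexamples, and Section~6 lists some open questions.

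\section{Mathematical Background and Notation}

Smooth means $C^\infty$, products of maps are compositions, and $B_r$ is the open ball of radius $r$ about $0$. The support of a homeomorphism is the closure of the set of points it moves. Isotopies start at $\Id$. Unless stated otherwise, $n\ge3$, and we put $c:=3n$.

Let $\cA$ be the open convex cone of matrices $A$ with $\langle Ax,x\rangle>0$ for $x\ne0$. Let $\cM$ be the set of smooth maps $g$ that equal $\Id$ outside a compact set and satisfy $Dg\in\cA$ everywhere. Such maps are strongly monotone, hence diffeomorphisms. The set $\cM$ is stable under inversion, under conjugation by similarities, and under products with disjoint supports.

For $\Omega$ open, $G(\Omega)$ is the group of time-one maps of smooth isotopies with compact support in $\Omega$, and $G:=G(\R^n)$. Subdividing an isotopy shows that each $h\in G$ is a product of elements of $\cM$. Let $\ell(h)$ be the least number of factors. We often use the fact that $ghg^{-1}$ depends only on the restriction of $g$ to $\supp h$.

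For $\varepsilon>0$ we fix a smooth radial cut-off $\beta_\varepsilon$ with values in $[0,1]$, supported in $B_\varepsilon$, equal to $1$ near $0$, and satisfying $|x|\,|\nabla\beta_\varepsilon(x)|\le\varepsilon$. A slowly varying function of $\log|x|$ will do.

For $0\le i\le d$, the \emph{$i$-th grid} of mesh $\delta$ in $\R^d$ consists of the open cubes cut out by the hyperplanes $x_j\in\delta(\Z+\frac{i}{d+1})$. The cubes of these $d+1$ grids cover $\R^d$, since each coordinate of a point excludes at most one $i$.

A \emph{slide} in direction $e$ is a compactly supported smooth diffeomorphism $p$ such that $p(x)-x$ is always a multiple of $e$.

\begin{lemma}\label{l:basic}
\begin{enumerate}[(i)]
\item If $g$ is smooth and $Dg$ ranges in a compact subset of $\cA$, then $g$ agrees on any given compact set with an element of $\cM$. For such $g$, and for invertible affine $g$, we have $\ell(ghg^{-1})\le\ell(h)+2$ for all $h\in G$.
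\item Every slide $p$ satisfies $\ell(p)\le3$.
\item If $h_1,\dots,h_k\in G$ are supported in distinct cubes of one grid, then $\ell(h_1\cdots h_k)\le\max_j\ell(h_j)+2$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $\beta$ be a dilate of $\beta_\varepsilon$ that equals $1$ on a large ball. Since $g$ grows at most linearly, the Jacobian of $\Id+\beta(g-\Id)$ is $(1-\beta)I+\beta Dg+O(\varepsilon)$. It lies in $\cA$ for small $\varepsilon$. For affine maps, use the polar decomposition.

(ii) Write $p(w,z)=(w,z+\varphi(w,z))$, where $1+\partial_z\varphi>0$. Conjugation by $\diag(1,\dots,1,\varepsilon)$ keeps the diagonal entries of the Jacobian and multiplies the others by $\varepsilon$. For small $\varepsilon$ the conjugate is in $\cM$.

(iii) For every small $\eta>0$ there is a map $\Sigma=\sigma\times\dots\times\sigma$, with $\sigma'$ positive and periodic, that agrees on each $\supp h_j$ with the homothety of ratio $\eta$ about the center of the corresponding cube. For $\eta$ small enough, this homothety brings the supports of all factors of $h_j$ into that cube. Multiply the $i$-th factors from the different cubes together, and apply (i) to $\Sigma$.
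\end{proof}

\begin{definition}
A \emph{matrix chain} is a tuple $W=(W_0,\dots,W_k)$ with $W_{i-1}^\top W_i\in\cA$ for all $i$. Equivalently, the $W_i$ are invertible and $W_iW_{i-1}^{-1}\in\cA$. A \emph{deformation} is a path of matrix chains along which $W_0$ and $W_k$ stay fixed. A \emph{smooth chain} is a tuple $(u_0,\dots,u_k)$ of smooth maps, equal to $\Id$ outside a compact set, such that $u_0$ is a diffeomorphism and $(Du_0(x),\dots,Du_k(x))$ is a matrix chain for every $x$.
\end{definition}

In a smooth chain, induction gives $u_iu_{i-1}^{-1}\in\cM$, so all the $u_i$ are diffeomorphisms. Matrix chains form an open set, so deformations can be taken smooth. This set is invariant under reversal of the order, and under right multiplication of all terms by one invertible matrix.

Below, a \emph{loop} is a smooth matrix-valued function on $\R$ that equals $I$ outside a compact interval.

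\begin{lemma}\label{l:path}
\begin{enumerate}[(i)]
\item Every null-homotopic loop $R$ in $GL_n(\R)$ is a product of $c$ loops in $\cA$. If $R$ consists of rotations, so do the factors.
\item A matrix chain with $W_0=\dots=W_c$ can be deformed into one with $W_c=\dots=W_k$.
\item In (ii), put $A_i(s)=(1-s)W_iW_{i-1}^{-1}+sI$. If $W_k=W_0$ and the closed path $A_k(s)\cdots A_{c+1}(s)$, $0\le s\le1$, is null-homotopic, then the chain can be deformed into the constant chain.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Loops in $\cA$ are null-homotopic by convexity. Removing the positive polar factor, we may assume that $R$ lies in $SO(n)$.

Suppose that $R$ is a null-homotopic loop in $SO(m)$ with $m\ge4$. The curve $R(s)e_m$ is nowhere dense in $S^{m-1}$. After multiplying $R$ by a loop of small rotations, constant on $\{R\ne I\}$, we may assume that this curve misses $-e_m$. The rotation taking $R(s)e_m$ to $e_m$ in their common plane depends smoothly on $s$ and has angle less than $\pi$. It is therefore the square of a loop of rotations in $\cA$. Thus three factors reduce $R$ to a loop in $SO(m-1)$. This loop is null-homotopic, since $\pi_1SO(m-1)\to\pi_1SO(m)$ is injective.

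For $m=3$, lift $R$ to a loop of unit quaternions and make it miss $-1$ in the same way. Its principal fourth root represents rotations of angle less than $\pi/2$. We have used $1+3(n-3)+5\le c$ factors.

(ii) Keep $W_k$ fixed and put $W_{i-1}(s)=A_i(s)^{-1}W_i(s)$ for $i>c$. The path $W_c(s)W_0^{-1}$ starts at $I$. Followed by its reverse and reparametrized, it is a null-homotopic loop. Apply (i) and keep the first half. The partial products of the factors, multiplied by $W_0$, supply $W_1(s),\dots,W_{c-1}(s)$.

(iii) Now $W_c(s)W_0^{-1}$ is itself closed and null-homotopic. Apply (i) to it directly.
\end{proof}

The next lemma realizes a deformation of matrices by maps.

\begin{lemma}\label{l:local}
Let $W(s)$, $0\le s\le1$, be a smooth deformation of $W=W(0)$ with $W_0(1)=\dots=W_q(1)$, where $q<k$. Let $\mathcal N$ be an open set of matrix chains containing every $W(s)$. There are $r\in(0,\frac14)$ and $\tau>0$ with the following property.

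If $u_0,\dots,u_k$ are smooth on $B_{1/2}$ and $\|Du_i-W_i\|\le\tau$, then $u_1,\dots,u_{k-1}$ can be modified on a compact subset of $B_{1/2}$, keeping their values at $0$, so that the tuple of Jacobians lies in $\mathcal N$ everywhere and $u_i-u_0$ is constant on $B_r$ for $i\le q$.
\end{lemma}

\begin{proof}
Add $(W_i(\beta_\varepsilon(y))-W_i)y$ to $u_i(y)$. The new Jacobian is within $\tau+O(\varepsilon)$ of $W_i(\beta_\varepsilon(y))$. Fix a small $\varepsilon$, and then $r$ such that $\beta_\varepsilon=1$ on $B_{2r}$. On this ball we now have $\|D(u_i-u_0)\|\le2\tau$ for $i\le q$.

Fix $\chi\in C_c^\infty(B_2)$ equal to $1$ on $B_1$, and subtract $\chi(y/r)\bigl(u_i-u_0-u_i(0)+u_0(0)\bigr)$ from $u_i$ for $i\le q$. This changes the Jacobians by $O(\tau)$. It remains to take $\tau$ small.
\end{proof}

A \emph{net} is a translate $T$ of a subset of $\Z$ such that $\dist(\cdot,T)$ is bounded on $\R$. Given a basis $\xi=(\xi_1,\dots,\xi_n)$ of linear forms and $\rho\in(0,\frac12)$, the \emph{cells} of $(\xi,T,\rho)$ are the components of
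\[
\{x:\ \dist(\xi_j(x),T)>\rho\ \text{ for all }j\}.
\]
They are open parallelepipeds of bounded diameter. Their dilates by $\delta$ are the \emph{$\delta$-cells}. We need a covering property for cells built on unrelated bases.

\begin{lemma}\label{l:bohr}
For any bases $\xi^0,\dots,\xi^n$ there are nets $T_0,\dots,T_n$ and $\rho\in(0,\frac12)$ such that the cells of the $n+1$ systems $(\xi^i,T_i,\rho)$ cover $\R^n$.
\end{lemma}

\begin{proof}
For each $J=(j_0,\dots,j_n)$, fix a nontrivial relation $\sum_ia_i^J\xi^i_{j_i}=0$. Choose $\theta_0,\dots,\theta_n$ such that $\sum_ia_i^J\theta_i\notin\Z$ for all $J$. The set
\[
T=\{t\in\Z:\ \dist(a_i^Jt,\Z)<\rho\ \text{ for all }i,J\}
\]
is a net, because rotations of a torus are uniformly recurrent. Put $T_i=\theta_i+T$.

If $x$ is not covered, then for some $J$ we have $\xi^i_{j_i}(x)=\theta_i+t_i+r_i$ with $t_i\in T$ and $|r_i|\le\rho$. The relation gives $\dist(\sum_ia_i^J\theta_i,\Z)\le\rho\sum_i(1+|a_i^J|)$. This is impossible for small $\rho$.
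\end{proof}

We finally recall four classical results from topology.

\begin{theorem}\label{t:top}
\begin{enumerate}[(i)]
\item \emph{(Fragmentation \cite[Theorem 5.1 and the proof of Corollary 1.3]{EK}.)} Let open sets $U_1,\dots,U_m$ cover a compact set $K\subset\R^n$. Every homeomorphism supported in $K$ and uniformly close enough to $\Id$ is a product $h_m\cdots h_1$ of homeomorphisms, with $h_j$ compactly supported in $U_j$.
\item \emph{(Isotopy extension \cite[Corollary 1.2]{EK}.)} Let $f_t$ be an isotopy of homeomorphisms of $\R^n$, let $K$ be compact, and let $U\supset\bigcup_tf_t(K)$ be open. Some isotopy with compact support in $U$ agrees with $f_t$ on a neighborhood of $K$.
\item \emph{(Smoothing \cite{Munk,Mull}.)} Let $n\ne4$ and let $Q\subset\R^n$ be bounded, open and convex. Every homeomorphism with compact support in $Q$ is a uniform limit of smooth diffeomorphisms with compact support in $Q$.
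\item \emph{(Stability \cite{Mo,BG,Ki}.)} For $n\ne4$, every orientation-preserving homeomorphism of $\R^n$ agrees near $0$ with a compactly supported homeomorphism.
\end{enumerate}
\end{theorem}

In (iii), the isotopy hypothesis of \cite{Mull} holds by the Alexander trick. Moreover, \emph{the approximations can be taken in $G(Q)$}. Indeed, let $d$ be one of them, and let $H_\lambda$ be the homothety of ratio $\lambda$ about a point of $Q$. The maps $dH_\lambda d^{-1}H_\lambda^{-1}$, $0<\lambda\le1$, depend smoothly on $\lambda$, equal $\Id$ for $\lambda=1$, and tend uniformly to $d$ as $\lambda\to0$.

\section{Constructing Chains for Smooth Mappings}

We show that $\ell$ is bounded on $G$. A commutator identity reduces this to conjugates of slides. These are squeezed into thin tubes, and the tubes are straightened.

\subsection{Squeezing and Straightening}

\begin{lemma}\label{l:short}
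For every $\Psi\in G$ there is $\delta>0$ with the following property. Let $Y=\varphi e_j$ be a smooth compactly supported vector field that vanishes on the hyperplanes $x_j\in a+\delta\Z$, for some $a$. Then every map $p$ of its flow satisfies $\ell(\Psi p\Psi^{-1})\le7(n+1)$.
\end{lemma}

\begin{proof}
Let $Q$ be a cube of side $r$, and let $L$ be the affine Taylor approximation of $\Psi$ at the preimage of its center. Cutting off $\Psi L^{-1}-\Id$ at scale $O(r)$ gives a map $m$ with $Dm=I+O(r)$ and $\Psi=mL$ on $\Psi^{-1}(Q)$. The estimates are uniform in $Q$. Fix $r$ so that $m\in\cM$ for all $Q$.

Let $\chi_0,\dots,\chi_n$ be a periodic partition of unity subordinate to the $n+1$ grids of mesh $r$. If $p$ is the time-$t$ map of $Y$, let $q_i$ be the time-$t$ map of $((\chi_0+\dots+\chi_i)\circ\Psi)Y$. Put $q_{-1}=\Id$ and $p_i=q_{i-1}^{-1}q_i$, so that $p=p_0\cdots p_n$.

All orbits have length at most $\delta$. Hence the slide $p_i$ is supported within distance $\delta$ of $\Psi^{-1}(\supp\chi_i)$. For small $\delta$, it is thus a product of slides $p_{i,Q}$ supported in $\Psi^{-1}(Q)$, with $Q$ in the $i$-th grid. Since $Lp_{i,Q}L^{-1}$ is a slide, $\ell(\Psi p_{i,Q}\Psi^{-1})\le5$. Lemma~\ref{l:basic}(iii) gives $\ell(\Psi p_i\Psi^{-1})\le7$.
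\end{proof}

Write $x=(w,z)\in\R^{n-1}\times\R$, and call $z$ the \emph{height}. Let $G_{\rm h}\subset G$ be the group of time-one maps of compactly supported smooth isotopies that preserve the height.

\begin{lemma}\label{l:arcs}
Let $\Gamma$ be a finite union of disjoint smooth compact arcs in $\R^n$.
\begin{enumerate}[(i)]
\item If $n\ge4$, or if each arc has constant height, then some $g$ with $\ell(g)\le6$ maps $\Gamma$ into a line.
\item If $n=3$, then some product $g'hg''$, with $h\in G_{\rm h}$, $\ell(g')\le6$ and $\ell(g'')\le4$, maps $\Gamma$ into a line.
\end{enumerate}
\end{lemma}

\begin{proof}
Parametrize $\Gamma$ by an embedding $(w,z):J\to\R^n$, where $J\subset(0,\infty)$ is a finite union of compact intervals. If the velocity of an isotopy of such embeddings lies in a fixed subspace, it extends to a compactly supported time-dependent field with values in that subspace. Thus vertical isotopies are induced by slides, and horizontal ones by elements of $G_{\rm h}$. In particular, if $w$ is an immersion, linear interpolation shows that one slide replaces $z$ by any smooth $\tilde z$ that orders each fiber of $w$ in the same way.

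(i) If $n\ge4$, then $w$ is an embedding after a generic rotation of coordinates, and we take $\tilde z(t)=t$. If $z$ is locally constant, we take $\tilde z(t)=z(t)+\varepsilon t$. In both cases $\tilde z$ is an embedding, so $w=a\circ\tilde z$ with $a$ smooth and compactly supported. The shear $(w,z)\mapsto(w-a(z),z)$ maps the new arcs into the vertical axis. Its conjugate by $\diag(\varepsilon,\dots,\varepsilon,1)$ has Jacobian close to $I$. By Lemma~\ref{l:basic}(i), the shear agrees on the arcs with a product of three elements of $\cM$.

(ii) Joining the arcs, we may assume that $J=[a,b]$. After a small perturbation, induced by one element of $\cM$, the map $w$ is an immersion with finitely many double points and no triple points. With one slide, we arrange that $|z(t)|\le t$ on $J$ and that
\[
z(t)=0,\quad |z(t')|=t'\qquad\text{whenever }t<t'\text{ and }w(t)=w(t').
\]
Here the sign of $z(t')$ is dictated by the original crossing.

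Let $\varepsilon>0$ be smaller than all these differences $t'-t$. Choose a smooth convex $\mu:\R\to(-\varepsilon,\infty)$ with $\mu'>0$ and $\mu(u)=u$ for $u\ge0$. For $s\in J$, the map $r_s(u)=s+\mu(u-s)$ embeds $J$ in itself, and $r_a=\Id$.

Each immersion $(w\circ r_s,z)$ is injective. Indeed, suppose that $u<u'$ and $w(r_s(u))=w(r_s(u'))$. Then $r_s(u')>r_s(u)+\varepsilon>s$, so $r_s(u')=u'$. Hence $|z(u')|=u'>|z(u)|$.

This horizontal isotopy ends at a curve whose projection $w\circ r_b$ is an embedding, since $r_b(J)\subset(b-\varepsilon,b]$. We finish as in (i).
\end{proof}

\begin{lemma}\label{l:germ}
Let $S$ be a finite union of disjoint compact segments of a line with direction $e$. Let $X$ be a smooth vector field that is a nonzero multiple of $e$ at the points of this line near $S$. There is $g\in G$ with $\ell(g)\le c+3$ such that $Dg\,X$ is parallel to $e$ on a neighborhood of $S$ in $\R^n$.
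\end{lemma}

\begin{proof}
We may assume that $S\subset\{w=0,\ z>0\}$ and that the last component of $X$ is $1$ near $S$. Choose a point $(0,z_0)$ on each segment. Near that segment, let $\kappa(w,z)$ be the point of height $z$ on the integral curve through $(w,z_0)$. Then $\kappa$ fixes the axis, and $D\kappa(0,z)$ is block diagonal, with polar decomposition $P(z)R(z)$ and $R(z)\in SO(n-1)$.

Extend $R$ from a neighborhood of the heights of $S$ to a null-homotopic loop in $SO(n-1)$, parametrized by $\log z$. The map $t(x)=R(|x|)x$ fixes the positive axis and has Jacobian $R(z)$ there. By Lemma~\ref{l:path}(i), it is a product of $c$ maps $R_j(|x|)x$, with rotations $R_j\in\cA$. Conjugation by $x\mapsto|x|^{q-1}x$ turns these into $R_j(|x|^{1/q})x$, with Jacobians $R_j+O(1/q)$. On their supports, the conjugating map agrees with a radial element of $\cM$. Taking $q$ large gives $\ell(t)\le c+2$.

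Near $S$, the map $\kappa t^{-1}$ fixes the axis and has Jacobian $P(z)$ along it. Let $\zeta(z)$ be a cut-off equal to $1$ near $S$, and put
\[
m=\Id+\zeta(z)\beta_\varepsilon(w)(\kappa t^{-1}-\Id).
\]
Since $\kappa t^{-1}-\Id=O(|w|)$, we have $Dm=(1-\zeta\beta_\varepsilon)I+\zeta\beta_\varepsilon P+O(\varepsilon)$. Thus $m\in\cM$ for small $\varepsilon$. The map $g=(mt)^{-1}$ equals $\kappa^{-1}$ near $S$.
\end{proof}

\subsection{A Uniform Bound}

\begin{lemma}\label{l:swindle}
Let $H$ be $G$ or $G_{\rm h}$. Suppose that, for every $\Psi\in H$ and every finite union $S$ of disjoint compact segments parallel to $e_1$, some $g$ with $\ell(g)\le s$ maps $\Psi(S)$ into a line. Then
\[
\ell(h)\le n\bigl(14(n^2-1)+2(s+c+3)+3\bigr)+4\qquad\text{for all }h\in H.
\]
\end{lemma}

\begin{proof}
Choose $\Id=h_0,\dots,h_k=h$ in $H$ with $g_j=h_jh_{j-1}^{-1}\in\cM$, all supported in one ball. Let $\tau$ be a translation along $e_1$ by more than the diameter of this ball. Put $\Psi=\prod_{j=1}^k\tau^jh_j\tau^{-j}\in H$, and let $p=\Id+\varphi e_1$ be a slide equal to $\tau$ on $\supp\Psi$. Then
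\[
\Psi p\Psi^{-1}p^{-1}=\Bigl(\prod_{j=1}^k\tau^jg_j\tau^{-j}\Bigr)\,\tau^{k+1}h^{-1}\tau^{-k-1}.
\]
The bracket belongs to $\cM$, so $\ell(h)\le\ell(\Psi p\Psi^{-1})+4$.

Take $\delta$ from Lemma~\ref{l:short} and write $x=(x_1,y)$. Let $\chi_0(y),\dots,\chi_{n-1}(y)$ be a partition of unity subordinate to the $n$ grids of mesh $\delta$ in $\R^{n-1}$. Successive quotients of the slides $\Id+(\chi_0+\dots+\chi_i)\varphi e_1$ give $p=p_0\cdots p_{n-1}$. Here $p_i$ is a slide supported in $[-R,R]\times K_i$, and $K_i$ is a compact subset of the union of the cubes of the $i$-th grid.

Fix $i$, and let $Z$ be the set of centers of the cubes that meet $K_i$. Apply the hypothesis to $[-R-1,R+1]\times Z$, and then Lemma~\ref{l:germ}. We obtain $g$ with $\ell(g)\le s+c+3$ such that $\partial_1(g\Psi)$ is parallel to a fixed vector on $[-R,R]\times U$, for some neighborhood $U$ of $Z$.

Let $\zeta$ be a cut-off equal to $1$ on the products of $[-R,R]$ with these cubes. For $2\le j\le n$, let $\theta_j$ be the time-$t$ map of the field $\zeta\sin(2\pi(x_j/\delta-i/n))e_j$. On $\supp p_i$, the map $\theta=\theta_2\cdots\theta_n$ preserves $x_1$ and moves $y$ toward $Z$, independently of $x_1$. For large $t$, the conjugate $\theta p_i\theta^{-1}$ is therefore a slide along $e_1$ supported in $[-R,R]\times U$. Its conjugate $q$ by $g\Psi$ is again a slide. Finally,
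\[
\Psi p_i\Psi^{-1}=(\Psi\theta\Psi^{-1})^{-1}\,g^{-1}qg\,(\Psi\theta\Psi^{-1}),
\]
and $\ell(\Psi\theta\Psi^{-1})\le7(n^2-1)$ by Lemma~\ref{l:short}. Summing over $i$ gives the bound.
\end{proof}

\begin{proposition}\label{p:smooth}
There is $N=O(n^3)$ with the following property. If $\Omega$ is an open ball or $\R^n\setminus\{0\}$, every $h\in G(\Omega)$ is a product of $N$ elements of $\cM$ supported in $\Omega$.
\end{proposition}

\begin{proof}
Lemmas~\ref{l:arcs}(i) and~\ref{l:swindle} bound $\ell$ on $G$ for $n\ge4$, and on $G_{\rm h}$ for $n=3$. With the latter bound, Lemmas~\ref{l:arcs}(ii) and~\ref{l:swindle} bound $\ell$ on $G$ for $n=3$ as well. Thus $\ell\le N_0=O(n^3)$ on $G$. Put $N=N_0+c$.

If $\Omega$ is a ball, conjugate $h$ by a radial element of $\cM$ that is supported in $\Omega$ and equals a homothety of small ratio on $\supp h$. The rescaled factors of $h$ are supported in $\Omega$, so $N_0+2$ factors suffice.

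Let $\Omega=\R^n\setminus\{0\}$. Take a smooth chain $(u_0,\dots,u_N)$ with $u_0=\dots=u_c=\Id$ and $u_N=h$. Subtracting from $u_i$ the vector $u_i(0)$ times a cut-off with small gradient, we may assume that $u_i(0)=0$.

Put $g_i=u_iu_{i-1}^{-1}$. The products of the maps $(1-s)g_i+s\Id$ form a path from $h$ to $\Id$. Close it with an isotopy from $\Id$ to $h$ that is trivial near $0$. Its Jacobians at a point $x$ form a closed path of matrices. The homotopy class of this path does not depend on $x$, and it is trivial for large $|x|$. Taking $x=0$ verifies the hypothesis of Lemma~\ref{l:path}(iii) for $(Du_i(0))_i$.

After a dilation, Lemma~\ref{l:local} with $q=N-1$ makes all the $u_i$ equal to $\Id$ near $0$. Their successive quotients are the required factors.
\end{proof}

\section{Chains for Homeomorphisms and Convergence Analysis}

From now on $k:=N+2c$. We first describe the property that will survive infinitely many corrections. A matrix chain $(W_0,\dots,W_k)$ is \emph{loose} if it can be deformed into one with $W_0=\dots=W_c$.

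\begin{lemma}\label{l:loose}
Loose chains form an open set, invariant under right multiplication by invertible matrices. Each of them can be deformed into a chain with $W_0=\dots=W_{N+c}$.
\end{lemma}

\begin{proof}
Invariance is clear. Let $W'$ be close to a loose chain $W$. By invariance we may assume that $W_0'=W_0$. Deform $W'$ linearly into $(W_0,\dots,W_{k-1},W_k')$, and then follow the deformation of $W$ with $W_k'$ as last term. By compactness, all these tuples are chains if $W'$ is close enough to $W$. This proves openness.

By Lemma~\ref{l:path}(ii), a loose chain can be deformed into one with $W_c=\dots=W_k$. Since $k-c\ge c$, the same lemma applies to the reversed chain. It yields $W_0=\dots=W_{k-c}$.
\end{proof}

\begin{definition}
A \emph{block} is a smooth chain $\mathbf u=(u_-,u_0,\dots,u_k,u_+)$ such that, at every point,
\begin{enumerate}[(B1)]
\item the matrices $Du_-^\top Du_0$ and $Du_+^\top Du_k$ are symmetric;
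\item the chain $(Du_0,\dots,Du_k)$ is loose.
\end{enumerate}
An \emph{admissible chain} is a smooth chain that starts at $\Id$ and consists of $(n+1)^2$ blocks, the last map of each block being the first map of the next. Its length is $M:=(n+1)^2(k+2)=O(n^5)$. Its last map is called its \emph{end}.
\end{definition}

The constant chain $(\Id,\dots,\Id)$ is admissible. Composing all maps of a block on the right with one element of $G$ gives a block. At any point $x_0$, the matrices in (B1) define two positive definite quadratic forms. Hence some basis $\xi$ of linear coordinates makes both forms diagonal. We call such a basis \emph{adapted} to $\mathbf u$ at $x_0$.

The following absorption lemma is the core of the proof. It is essential that $\delta$ does not depend on $h$.

\begin{lemma}\label{l:absorb}
Let $\xi$ be adapted to a block $\mathbf u$ at $x_0$, let $T$ be a net, and let $\rho\in(0,\frac12)$. Then $x_0$ has a neighborhood $V$ with the following property.

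Let $K\subset C\subset V$, with $K$ compact and $C$ open, and let $\varepsilon>0$. For all sufficiently small $\delta$, the $\delta$-cells $Q$ of $(\xi,T,\rho)$ that meet $K$ lie in $C$. Moreover, for every product $h=\prod_Qh_Q$ over these cells, with $h_Q\in G(Q)$, there is a block $\hat{\mathbf u}$ such that
\[
\hat u_-=u_-,\qquad \hat u_+=u_+h,
\]
and $\hat{\mathbf u}$ is uniformly $\varepsilon$-close to $\mathbf u$ and equal to it outside a compact subset of $C$.
\end{lemma}

\begin{proof}
We use the coordinates $\xi$ in the source and keep the Euclidean structure of the target. This multiplies all Jacobians on the right by one matrix, and so does not affect the conditions on them. Put $W_i=Du_i(x_0)$, and write
\[
W_-^\top W_0=\diag(d_j^-),\qquad W_+^\top W_k=\diag(d_j^+).
\]

\emph{Step 1: constants.} Apply Lemma~\ref{l:local} to the deformation from Lemma~\ref{l:loose}, with $q=N+c$ and with $\mathcal N$ the set of loose chains. This gives $r$ and $\tau$. Decrease $\tau$ so that $\tau\|W_0^{-1}\|\le\frac12$. There is then $r'\in(0,r)$ such that every map $w$ with $\|Dw-W_0\|\le\tau$ on $B_{1/2}$ satisfies
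\begin{equation}\label{ball}
w(B_{r'})\subset B\subset w(B_r)\qquad\text{for some open ball }B.
\end{equation}

Choose an increasing smooth diffeomorphism $\sigma$ of $\R$, equal to the identity near $T$, with two further properties. On each gap of $T$, the function $\sigma(t)-t$ is odd about the midpoint and is determined by the length of the gap. Also, $\sigma$ sends the points at distance at least $\rho$ from $T$ to points at distance less than $r'/\sqrt n$ from the midpoints.

Let $F$ be a primitive of $\sigma(t)-t$. There are finitely many gap lengths, and the integral over each gap vanishes. Hence $F$, $F'$, $\sigma'$ and $1/\sigma'$ are bounded. Put $\Sigma=\sigma\times\dots\times\sigma$.

\emph{Step 2: squeezing the cells with both ends fixed.} Let $\chi\in C_c^\infty(C)$ have values in $[0,1]$ and equal $1$ near $K$. Put $\Phi_\pm(x)=\delta^2\chi(x)\sum_jd_j^\pm F(x_j/\delta)$. Define $\tilde u_\pm=u_\pm$ and
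\begin{align*}
\tilde u_0&=u_0+(Du_-)^{-\top}\nabla\Phi_-,\qquad \tilde u_k=u_k+(Du_+)^{-\top}\nabla\Phi_+,\\
\tilde u_i&=u_i+\delta\chi\,W_i\bigl(\Sigma(x/\delta)-x/\delta\bigr)\qquad(0<i<k).
\end{align*}
These maps are $O(\delta)$-close to the original ones. The map $(\tilde u_0-u_0)\circ u_-^{-1}$ is the gradient of $\Phi_-\circ u_-^{-1}$, and likewise at the other end. Hence (B1) holds exactly.

Let $E=(1-\chi)I+\chi D\Sigma(x/\delta)$. It ranges in a compact set of positive diagonal matrices that is independent of $\chi$ and $\delta$. If $\omega$ is the oscillation of the Jacobians of $\mathbf u$ on $V$, then on $C$
\begin{equation}\label{jac}
D\tilde u_i=W_iE+O(\omega)+O(\delta)\qquad(0\le i\le k).
\end{equation}
The constant in $O(\omega)$ does not depend on $\chi$ or $\delta$.

The tuple $(W_-,W_0E,\dots,W_kE,W_+)$ is a matrix chain, because $W_-^\top W_0E$ and $W_+^\top W_kE$ are positive diagonal matrices. Its inner part is loose. By openness and compactness, $\tilde{\mathbf u}$ is a block if we choose first $V$ and then $\delta$ small enough. By \eqref{jac}, we can also ensure that $\|D\tilde u_i\,E^{-1}-W_i\|\le\tau$ on $C$ for $0\le i\le k$.

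\emph{Step 3: freeing $N+c$ links.} Let $Q$ be a $\delta$-cell meeting $K$, and let $Q^*\supset Q$ be the corresponding component of $\{x:x_j\notin\delta T\text{ for all }j\}$. For small $\delta$ we have $\chi=1$ on $Q^*$. On $Q^*$, use the coordinate $y=\Sigma(x/\delta)-z_Q$, where $z_Q$ is the center of $Q^*/\delta$. Then $y$ covers $B_{1/2}$, and $Q\subset\{|y|<r'\}$. The $y$-Jacobian of $\tilde u_i/\delta$ is $D\tilde u_i\,E^{-1}$.

Lemma~\ref{l:local} therefore modifies $\tilde u_1,\dots,\tilde u_{k-1}$ on a compact subset of $Q^*$. The result, still denoted by $\tilde{\mathbf u}$, is a block in which $\tilde u_i-\tilde u_0$ is constant on $P=\{|y|<r\}$ for $0\le i\le N+c$.

\emph{Step 4: inserting $h_Q$.} By \eqref{ball}, some open ball $B$ satisfies $\tilde u_0(Q)\subset B\subset\tilde u_0(P)$. Proposition~\ref{p:smooth} gives $\tilde u_0h_Q\tilde u_0^{-1}=g_N\cdots g_1$, with $g_j\in\cM$ supported in $B$. Put $\hat u_-=u_-$, $\hat u_+=u_+h_Q$, and
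\[
\hat u_i=\begin{cases}
\tilde u_i,&0\le i\le c,\\
\tilde u_i\,\tilde u_0^{-1}g_{i-c}\cdots g_1\tilde u_0,&c<i\le N+c,\\
\tilde u_ih_Q,&N+c\le i\le k.
\end{cases}
\]
The two formulas for $i=N+c$ agree, and nothing changes outside a compact subset of $P$.

On $P$, the Jacobians of $\hat u_0,\dots,\hat u_c$ coincide. The next $N$ quotients of Jacobians are values of $Dg_1,\dots,Dg_N$. The remaining links are old links composed on the right with $h_Q$. Thus $\hat{\mathbf u}$ is a smooth chain satisfying (B1). It satisfies (B2) on $P$, because its first $c$ inner links are trivial there.

The sets $Q^*$ are disjoint, so Steps 3 and 4 can be performed for each cell in turn. Each time, the old and new maps are diffeomorphisms that agree outside $Q^*$. They therefore send $Q^*$ onto the same set, whose diameter is $O(\delta)$ by Step 2. The total change is $O(\delta)$, uniformly in $h$.
\end{proof}

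On the group of homeomorphisms supported in a fixed compact set, we use the metric $\|f-g\|_\infty+\|f^{-1}-g^{-1}\|_\infty$. It is complete and induces the uniform topology, for which composition is continuous. Chains are compared term by term.

\begin{proposition}\label{p:open}
Let $n\ne4$ and $\varepsilon>0$. Let $K\subset\operatorname{int}K'$ be compact sets, and let $\mathbf v$ be an admissible chain supported in $K$, with end $e$. There is a uniform neighborhood $\mathcal U$ of $e$ with the following property. Every homeomorphism in $\mathcal U$ supported in $K$ is a uniform limit of ends of admissible chains that are supported in $K'$ and lie within $\varepsilon$ of $\mathbf v$.
\end{proposition}

\begin{proof}
Divide the $m=(n+1)^2$ blocks into $n+1$ groups of $n+1$ blocks. Given $x_0\in K$, choose an adapted basis for each block. Apply Lemma~\ref{l:bohr} within each group, and then Lemma~\ref{l:absorb} to each block. Let $V(x_0)\subset K'$ be an open neighborhood of $x_0$ that works for all blocks.

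Choose a mesh so small that every cube $C$ of the $n+1$ grids that meets $K$ lies in some $V(x_0)$, and fix such an $x_0$ for each $C$. Choose compact sets $K_C\subset C$ that cover $K$. Assign the cubes of the $i$-th grid to the $i$-th group.

Fix a small $\delta$. For the $j$-th block, let $U_j$ be the union, over the cubes $C$ assigned to its group, of its $\delta$-cells that meet $K_C$. This is a finite disjoint union of open parallelepipeds. By Lemma~\ref{l:bohr}, the sets $U_1,\dots,U_m$ cover $K$.

By Theorem~\ref{t:top}(i), every homeomorphism $f$ supported in $K$ and close enough to $e$ can be written as $f=eh_m\cdots h_1$, with $h_j$ compactly supported in $U_j$. Each $h_j$ preserves each cell. By Theorem~\ref{t:top}(iii), we can approximate it as closely as we wish by a product $h_j'$ of elements of the groups $G(Q)$, with $Q$ running over the cells of $U_j$.

Apply Lemma~\ref{l:absorb} in each of the disjoint cubes $C$. This turns the $j$-th block $\mathbf u^j$ into a block $\hat{\mathbf u}^j$ from $u^j_-$ to $u^j_+h_j'$. The blocks
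\[
\hat{\mathbf u}^j\circ h_{j-1}'\cdots h_1',\qquad j=1,\dots,m,
\]
fit together into an admissible chain supported in $K'$, with end $eh_m'\cdots h_1'$. Each $h_j'$ moves points by $O(\delta)$. Hence this chain is within $\varepsilon$ of $\mathbf v$ if $\delta$ was chosen small enough, independently of $f$ and of the approximations.
\end{proof}

The neighborhood $\mathcal U$ depends on the chain, so Proposition~\ref{p:open} cannot simply be iterated. Instead, we let two chains correct each other.

\begin{proposition}\label{p:exact}
Let $n\ne4$, and let $K$ be a compact subset of a bounded open set $\Omega$. Every homeomorphism $f$ supported in $K$ and close enough to $\Id$ is a product of $2M$ monotone homeomorphisms supported in $\overline\Omega$.
\end{proposition}

\begin{proof}
Choose compact sets $K_j\subset\Omega$ with $K_0=K$ and $K_j\subset\operatorname{int}K_{j+1}$. Put $f_j=f^{-1}$ for even $j$ and $f_j=f$ for odd $j$.

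We construct admissible chains $\mathbf v^j$ supported in $K_j$, with ends $e_j$. Once $\mathbf v^j$ is known, let $\mathcal U_j$ be the neighborhood of $e_j$ given by Proposition~\ref{p:open} for $K_{j+1}$, $K_{j+2}$ and $\varepsilon=2^{-j}$. Shrink it to have diameter at most $2^{-j}$. We require that
\begin{equation}\label{alt}
f_je_{j+1}\in\mathcal U_j\qquad\text{for all }j\ge0.
\end{equation}

Let $\mathbf v^0$ and $\mathbf v^1$ be the constant chain. Then \eqref{alt} holds for $j=0$ when $f$ is close enough to $\Id$. Suppose that it holds for $j$. Since $f_je_{j+1}$ is supported in $K_{j+1}$, there is an admissible chain $\mathbf v^{j+2}$, supported in $K_{j+2}$ and within $2^{-j}$ of $\mathbf v^j$, whose end is as close as we wish to $f_je_{j+1}$. As $f_{j+1}f_j=\Id$, we can ensure that $f_{j+1}e_{j+2}\in\mathcal U_{j+1}$.

By completeness, the even and the odd subsequence converge to tuples of \emph{homeomorphisms} supported in $\overline\Omega$. Monotonicity of pairs passes to the limit. Hence their ends $a$ and $b$ are products of $M$ monotone homeomorphisms each. Finally, \eqref{alt} gives $f^{-1}b=a$, that is, $f=ba^{-1}$.
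\end{proof}

We can now state and prove the main result.

\begin{theorem}\label{t:main}
There is an absolute constant $C$ with the following property. For every positive integer $n\notin\{2,4\}$, every homeomorphism $f$ of $\R^n$ has a kernel chain of length at most $Cn^5$. Its first term is $\Id$ if $f$ preserves orientation, and a coordinate reflection otherwise.
\end{theorem}

\begin{proof}
Composing on the right with a reflection, we may assume that $f$ preserves orientation. For $n=1$ it is then monotone. Let $n=3$ or $n\ge5$.

A \emph{shell} is a set $\{r<|x|<r'\}$ with $0<r<r'<\infty$. Let $(\Omega_j)$ be either a single ball or a locally finite sequence of disjoint shells, ordered outward. Let $a=\prod_ja_j$, where $a_j$ is the time-one map of an isotopy of homeomorphisms with compact support in $\Omega_j$. We claim that $a$ is a product of $2M+N+2$ monotone homeomorphisms.

Shrinking the $\Omega_j$, we may assume that their closures are disjoint. Subdivide the isotopy of $a_j$ and apply Theorem~\ref{t:top}(i) to a finite cover of its support by balls with closures in $\Omega_j$. By Theorem~\ref{t:top}(iii), $a_j$ is then a uniform limit of elements of $G(\Omega_j)$ supported in a fixed compact subset of $\Omega_j$. Thus $a_j=d_ja_j'$, where $d_j\in G(\Omega_j)$ and Proposition~\ref{p:exact} applies to $a_j'$.

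A locally monotone map on $\R^n$ is monotone, as one sees by subdividing segments. The factors of the different $a_j'$ can therefore be combined, and $\prod_ja_j'$ is a product of $2M$ monotone homeomorphisms.

For a ball, Proposition~\ref{p:smooth} completes the proof of the claim. For shells, it writes each $d_j$ as a product of $N$ elements of $\cM$ with compact support in $\R^n\setminus\{0\}$. Choose $\lambda_j$ increasing so fast that the $\lambda_j$-dilates of these supports lie in a locally finite sequence of disjoint shells. There is a radial homeomorphism $\varrho$ equal to $\lambda_j\Id$ on $\Omega_j$. It is monotone, being the gradient of a convex function. The conjugate $\varrho(\prod_jd_j)\varrho^{-1}$ is a product of $N$ monotone homeomorphisms. This proves the claim.

By Theorem~\ref{t:top}(iv), $f=f'g$, where $f'$ has compact support and $g=\Id$ on some ball $B_{2r_0}$. The claim applies to $f'$ by the Alexander trick.

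The maps $g_t(x)=g(tx)/t$, with $g_0=\Id$, form an isotopy that fixes $B_{2r_0}$. The trace $\bigcup_tg_t(\partial B_r)$ is compact and leaves every bounded set as $r\to\infty$. Choose radii $r_1<r_2<\cdots$ whose traces lie in a locally finite sequence of disjoint shells outside $B_{2r_0}$. By Theorem~\ref{t:top}(ii), some isotopy $\alpha_t$, with compact support in each of these shells and trivial elsewhere, agrees with $g_t$ near every $\partial B_{r_j}$.

The isotopy $\alpha_t^{-1}g_t$ is trivial on $B_{2r_0}$ and near all these spheres. It therefore splits over the shells $\{r_j<|x|<r_{j+1}\}$, $j\ge0$. The claim applies to all three factors of $f=f'\,\alpha_1\,(\alpha_1^{-1}g)$. In total we have $3(2M+N+2)=O(n^5)$ monotone factors.
\end{proof}

\begin{corollary}\label{c:main}
Let $n\notin\{2,4\}$, let $f$ be a homeomorphism of $\R^n$, and let $(v_i)$ be the chain of Theorem~\ref{t:main}.
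\begin{enumerate}[(i)]
\item For all $i\ge1$, $y\in\R^n$ and $\gamma>0$, the warped resolvent $(\gamma(v_i-y)+v_{i-1})^{-1}\circ v_{i-1}$ is single-valued and everywhere defined. Its iterates converge to $v_i^{-1}(y)$ from every starting point.
\item If $f$ preserves orientation, it is a product of $O(n^5)$ firmly nonexpansive homeomorphisms and inverses of such homeomorphisms.
\item The map $f$ is a product of $O(n^6)$ homeomorphisms, each of which changes only one coordinate.
\end{enumerate}
\end{corollary}

\begin{proof}
The map $g=v_iv_{i-1}^{-1}$ is continuous and monotone, hence maximally monotone.

(i) The warped resolvent is conjugate, by $v_{i-1}$, to the classical resolvent of $\gamma(g-y)$. Minty's theorem and the convergence theorem of \cite{Ro} apply.

(ii) We have $g=(\Id+g^{-1})^{-1}(\Id+g)$. Both $\Id+g$ and $\Id+g^{-1}$ are homeomorphisms whose inverses are resolvents, and so are firmly nonexpansive.

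(iii) By the identity in (ii), it suffices to factor a continuous strongly monotone map $u$. Put $u^{(j)}=(u_1,\dots,u_j,x_{j+1},\dots,x_n)$. With the last $n-j$ variables fixed, its first $j$ components form a continuous strongly monotone map of $\R^j$, which is bijective. Thus $u^{(j)}$ is a homeomorphism, by invariance of domain. The quotient $u^{(j)}(u^{(j-1)})^{-1}$ changes only the $j$-th coordinate.
\end{proof}

\section{Counterexamples in Dimensions Two and Four}

In each excluded dimension, some homeomorphism has no kernel chain of any length.

\begin{example}\label{e:two}
On $\R^2=\mathbb C$, let $f(z)=ze^{i\log|z|}$ and $f(0)=0$. Suppose that $v_0,\dots,v_m=f$ is a kernel chain. For $r>0$, let $\vartheta_j(r)$ be a continuous argument of the nonzero number $v_j(r)-v_j(0)$. Monotonicity gives $\cos(\vartheta_j-\vartheta_{j-1})\ge0$. By connectedness, $\vartheta_j-\vartheta_{j-1}$ stays in an interval of length $\pi$.

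Since $v_0$ is linear, $\vartheta_0$ is constant. Hence $\vartheta_m$ has oscillation at most $m\pi$. This contradicts $\vartheta_m(r)=\log r+\text{const}$.
\end{example}

\begin{example}\label{e:four}
Mollifying a monotone homeomorphism and adding $\varepsilon\Id$ gives a smooth strongly monotone map, hence a diffeomorphism. Therefore every homeomorphism with a kernel chain is a locally uniform limit of diffeomorphisms. The failure of smooth approximation in dimension four goes back to Donaldson and Sullivan \cite{DS}. We give a short derivation of the form needed here.

There is an open set $R\subset\R^4$ that is homeomorphic but not diffeomorphic to $\R^4$ \cite{DF}. By the Brown--Stallings lemma \cite{Mi}, a smooth manifold is diffeomorphic to $\R^4$ if each of its compact subsets lies in an open subset diffeomorphic to $\R^4$. Hence some compact $K\subset R$ lies in no such open subset of $R$.

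Let $\phi:\R^4\to R$ be a homeomorphism, and let $B$ be an open ball with $K\subset\phi(B)$. The sphere $\phi(\partial B)$ is bicollared. By the generalized Schoenflies theorem \cite{Br}, the restriction of $\phi$ to $\overline B$ extends to a homeomorphism $f$ of $\R^4$.

Suppose that a diffeomorphism $d$ is sufficiently close to $f$ on $\overline B$. Then $d(B)\subset R$, since $R$ is open, and $K\subset d(B)$ by homotopy invariance of the degree. This contradicts the choice of $K$. Thus $f$ has no kernel chain.
\end{example}

\section{Conclusion and Perspectives}

Every well-posed continuous equation in $\R^n$ is linked to a linear one by finitely many monotone pairs exactly when $n\notin\{2,4\}$, and the number of links is then bounded by a polynomial in $n$. This is an existence result. The construction uses $f^{-1}$, and it gives no estimate for the cost of evaluating the kernels.

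Three questions remain open here. The exponent $5$ is unlikely to be optimal, and we do not know whether the length must grow with $n$ at all. We do not know whether Theorem~\ref{t:main} holds in an infinite-dimensional Hilbert space. Finally, in dimension four, it would be interesting to decide whether the failure of smooth approximation is the only obstruction.

\end{document}
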